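\documentclass[11pt,aps,pra,onecolumn,tightenlines,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hG}{\hat{G}}
\newcommand{\hO}{\hat{O}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hZ}{\hat{Z}}
\newcommand{\hg}{\hat{g}}
\newcommand{\hPi}{\hat{\Pi}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\hUC}{\hat{\mathcal{U}}}
\newcommand{\dm}{{\hat{\rho}}}
\newcommand{\veps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Equivalence of total cost and gradient variances for quantum circuits up to a logarithm: An area law in the Riemannian formulation}
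\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trainability of a variational quantum circuit is usually judged by the variance of its cost function or of its gradients. For $K$ Haar-random variable gates, \emph{Miao and Barthel, arXiv:2402.07883} showed that the single-gate gradient variances determine the cost variance to within a factor $K$. This suffices to compare exponential decays, but not power laws. We replace $K$ by $\Lambda$, a logarithm of the ratio between the single-shot measurement variance and the cost variance. For circuits of variable gates with any architecture, depth, input state, and observable, the sum over qudits of the largest single-gate variance lies between the cost variance and $\Lambda$ times the cost variance. This remains true, with a smaller base of the logarithm, if entangling two-qubit gates like CNOT are placed between the variable gates. With arbitrary fixed gates, the factor is $\Lambda$ when the variable gates form complete layers, and $\Lambda$ times the depth in general. The logarithm is necessary, and for variable qubit gates we obtain its optimal base $3/2$. All bounds follow from an area law: the joint contribution of a set of gates to the cost variance is exponentially small in the number of wires that must be cut to enclose the set.
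\end{abstract}

\maketitle

\section{Introduction}
A variational quantum algorithm minimizes an expectation value $E$ over the adjustable gates of a quantum circuit \cite{Cerezo2021}. To make progress from a random starting point, it has to resolve gradients against measurement noise. This fails on barren plateaus, where gradients are exponentially small in the number $n$ of qudits \cite{McClean2018}. The variance of the scalar $E$ is often easier to compute than gradient variances, so one would like to know how precisely each determines the other.

Arrasmith \emph{et al.}\ proved that barren plateaus and exponential cost concentration occur together in circuits with polynomially many rotation angles \cite{Arrasmith2022}. Miao and Barthel sharpened this in the Riemannian formulation, where each of the $K$ variable gates ranges over a full unitary group \cite{Miao2024}. With $V_i$ denoting half the Haar variance of the gradient for gate $i$, their main theorem states that
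\begin{equation}\label{eq:MB}
	\max_i V_i\leq \var E\leq \sum_{i=1}^K V_i .
\end{equation}
The two sides can differ by a factor $K$. That is harmless for exponentially small variances. For trainable circuits, whose variances decay as power laws, it leaves the exponent undetermined. The comparison in Lemma~1 of Ref.~\cite{Napp2022} also loses a factor proportional to the number of parameters. More is known in special cases. Letcher \emph{et al.}\ showed that the largest gradient variance equals the cost variance for a single Pauli observable and a class of circuits made of Clifford gates and Pauli rotations \cite{Letcher2024}. For local Hamiltonians, the scaling of the $V_i$ is known for several tensor networks \cite{Barthel2023}, and lower bounds are known for circuits of finite local depth \cite{Zhang2024}.

Here, we reduce the gap in Eq.~\eqref{eq:MB} for arbitrary input states and observables. If all gates are variable and act on qubits, our result reads
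\begin{equation}\label{eq:intro}
	\var E\ \leq\ \sum_{x=1}^n\ \max_{i\text{ acts on }x}V_i\ \leq\ \var E\cdot\log_{3/2}\frac{\Delta^2}{\var E},
\end{equation}
where $\Delta^2$ is the variance of a single measurement outcome and is at most the squared norm of the observable. The remaining gap depends neither on the number of gates nor on their arrangement, and it is asymptotically optimal. Theorem~\ref{thm:total} gives the corresponding statements for qudits and for circuits with fixed gates. They derive from an area law, Theorem~\ref{thm:area}, which reverses the Efron-Stein inequality on the right of Eq.~\eqref{eq:MB}.

The closest earlier estimate is due to Angrisani \emph{et al.}\ \cite{Angrisani2024}, who built on Ref.~\cite{Huang2023}. They showed that, in locally scrambling qubit circuits, the Pauli paths whose weight exceeds $k$ at some time contribute at most $(2/3)^{k+1}$ times the squared norm of the observable to the variance. For complete layers of qubit gates, the upper bound in Theorem~\ref{thm:total}(b) follows from their single-layer estimate and Jensen's inequality. The weight at a given time is not enough for Eq.~\eqref{eq:intro}, because a string of weight one can wander across all qubits. The area law controls the entire history of a path, with the same base $3/2$. Its proof uses the orthogonality of Pauli paths \cite{Aharonov2023,Angrisani2024}, the random walk on sets of qudits from Refs.~\cite{Dalzell2022,Napp2022}, and a coupling of the type introduced by Diaconis and Fill \cite{Diaconis1990}. For fixed gates like CNOT, the weights of that walk are no longer all positive. We replace them by a positive majorant that still contracts.

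\section{Cost function and circuit blocks}\label{sec:setup}
Let the circuit $\hUC$ act on $n$ qudits $x$ of dimensions $q_x\geq q\geq 2$. It consists of fixed unitary gates and variable gates $\hU_1,\dotsc,\hU_K$. Each variable gate occurs once and is drawn independently from the Haar measure on the full unitary group $\operatorname{U}(N_i)$ of its qudits. For an input state $\dm_0$ and an observable $\hO$, the cost function is
\begin{equation}\label{eq:cost}
	E=\Tr\big(\hUC\dm_0\,\hUC^\dag\hO\big).
\end{equation}
Both $\dm_0$ and $\hO$ may involve an additional register on which no gate acts, such as the label of a training example. We write $\avg_i$ for the average over $\hU_i$ and $\avg$ for the average over all variable gates, and we assume $\var E>0$. By Theorem~1 of Ref.~\cite{Miao2024}, the single-gate variances are related to the Riemannian gradients $\hg_i$ through
\begin{equation}\label{eq:Vi}
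	V_i:=\avg\,(E-\avg_i E)^2=\frac{1}{2N_i}\avg\Tr(\hg_i^\dag\hg_i).
\end{equation}
The total gradient variance defined there is $\var\hg_{\text{full}}=\frac{2}{K}\sum_iV_i$. We also need
\begin{equation}\label{eq:Delta}
	\Delta^2:=\avg\Tr\big(\hUC\dm_0\,\hUC^\dag\hO^2\big)-(\avg E)^2,
	\quad\text{which obeys}\quad \var E\leq\Delta^2\leq\|\hO\|^2 .
\end{equation}
This is the variance of the outcome when $\hO$ is measured once on a randomly drawn circuit.

A \emph{wire} is a segment of a qudit line between two successive gates, or between a gate and the input or output. We call a set $B$ of gates a \emph{block} if it has two properties.
\begin{enumerate}
	\item The gates of the circuit can be listed, respecting their order on every qudit, such that those in $B$ are consecutive.
	\item Every fixed gate in $B$ is an entangling two-qubit gate, and each of its four wires connects it to a variable gate in $B$.
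\end{enumerate}
Nothing is assumed about the fixed gates outside $B$. A layer of variable gates on disjoint qudits is a block. So is an entire circuit without fixed gates, and so is any arrangement of CNOT gates with a variable single-qubit gate inserted on every wire.

The entangling power of a two-qubit gate is one minus the mean single-qubit purity that it produces from a Haar-random product state \cite{Zanardi2000}. It is at most $2/9$, the value for CNOT, and ``entangling'' means that it is positive. Let $\veps$ be the smallest entangling power among the fixed gates in $B$, and define
\begin{equation}\label{eq:lambda}
	\Lambda:=\log_\lambda\frac{\Delta^2}{\var E}\quad\text{with}\quad
	\lambda:=\begin{cases}
		q-1+1/q&\text{if $B$ has no fixed gates,}\\[2pt]
		(2-3\veps)/(2-4\veps)&\text{otherwise.}
	\end{cases}
\end{equation}
For qubits, $\lambda=3/2$ without fixed gates and $\lambda=6/5$ with CNOT gates. In all cases, $1<\lambda\leq q-1+1/q$.

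\section{Single-gate variances and the area law}\label{sec:area}
Fix a block $B$. For a set $S$ of its variable gates, the Efron-Stein component \cite{Efron1981} and its weight are
\begin{equation}\label{eq:ES}
	E_S:=\prod_{i\in S}(1-\avg_i)\prod_{j\notin S}\avg_j\,(E-\avg E)
	\quad\text{and}\quad w(S):=\avg E_S^2,
\end{equation}
where $j$ runs over the other variable gates of $B$. The $\avg_i$ are commuting orthogonal projections, so
\begin{equation}\label{eq:parseval}
	\var E=\sum_S w(S)\quad\text{and}\quad V_i=\sum_{S\ni i}w(S)\quad\text{for } i\in B.
\end{equation}
A sum of single-gate variances can therefore be much larger than $\var E$ only if large sets $S$ carry enough weight.

The boundary $\partial\Gamma$ of a set of gates $\Gamma\subseteq B$ consists of the wires that leave a gate of $\Gamma$ and do not enter a gate of $\Gamma$. Since every gate has equally many incoming and outgoing wires, $|\partial\Gamma|$ is also the number of wires that enter $\Gamma$ from outside. We set
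\begin{equation}
	\area(S):=\min\big\{|\partial\Gamma|\ \big|\ S\subseteq\Gamma\subseteq B\big\}.
\end{equation}
The following bound is proven in Appx.~\ref{appx:area}, based on a single-gate lemma from Appx.~\ref{appx:gate}.

\begin{theorem}[Area law for single-gate variances]\label{thm:area}
	For every block $B$ of every circuit, and for all $\dm_0$ and $\hO$,
	\begin{equation}\label{eq:areaLaw}
		\sum_S w(S)\,\lambda^{\area(S)}\leq\Delta^2 .
	\end{equation}
	Consequently, if numbers $y_i\geq0$ assigned to the variable gates of $B$ satisfy $\sum_{i\in\Gamma}y_i\leq|\partial\Gamma|$ for all $\Gamma\subseteq B$, then
	\begin{equation}\label{eq:weighted}
		\sum_{i\in B}y_iV_i\leq\Lambda\var E .
	\end{equation}
\end{theorem}
The left side of Eq.~\eqref{eq:MB} bounds one $V_i$ at a time. In contrast, Eq.~\eqref{eq:weighted} bounds sums with total weight $\sum_iy_i$ as large as $n$, at the price of the single factor $\Lambda$.

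\section{Total Haar-measure variances}\label{sec:total}
Let the \emph{depth} $L$ be the largest number of variable gates on a directed path through the circuit. A layer of variable gates on disjoint qudits is \emph{complete} if it acts on all $n$ qudits. Suitable choices of blocks and weights $y_i$ lead to our main result; see Appx.~\ref{appx:total}.

\begin{theorem}[Equivalence of total variances up to a logarithm]\label{thm:total}
	Let $\dm_0$ and $\hO$ be arbitrary. In (a) and (b), take $\lambda=q-1+1/q$.

	\noindent(a) Every circuit of depth $L$, with arbitrary fixed gates, satisfies
	\begin{equation}\label{eq:total-a}
		\var E\leq\sum_{i=1}^KV_i\leq L\,\Lambda\var E .
	\end{equation}
	(b) If the variable gates form $L$ complete layers, separated by arbitrary fixed gates, then
	\begin{equation}\label{eq:total-b}
		\var E\leq\frac1L\sum_{i=1}^KV_i\leq\Lambda\var E .
	\end{equation}
	(c) If the entire circuit is a block, with $\lambda$ as in Eq.~\eqref{eq:lambda}, then
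	\begin{equation}\label{eq:total-c}
		\var E\leq\sum_{x=1}^n\ \max_{i\text{ acts on }x}V_i\leq\Lambda\var E .
	\end{equation}
\end{theorem}
Suppose that $\|\hO\|$ and $1/\var E$ are polynomially bounded in $n$ and that $\lambda$ is fixed. Then $\Lambda=\mathcal{O}(\log n)$, and the middle expressions in Eqs.~\eqref{eq:total-b} and \eqref{eq:total-c} have the same power-law exponent as $\var E$. For complete layers of single-qubit gates, where $K=nL$, part (b) becomes a direct relation between the two total variances,
\begin{equation}
	\var E\leq\frac n2\var\hg_{\text{full}}\leq\Lambda\var E .
\end{equation}

In many architectures, the number of gates in a region is bounded in terms of its boundary. The depth then drops out of Eq.~\eqref{eq:total-a}. One example is the binary one-dimensional multiscale entanglement renormalization ansatz (MERA) \cite{Vidal2008}. We regard it as a circuit of independent variable gates on qudits of dimension $\chi$. Each isometry acts on one qudit from the layer above and one new input qudit. Each disentangler acts on the right output of one isometry and the left output of the next. The following is proven in Appx.~\ref{appx:geometry}.

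\begin{corollary}[Tensor networks and lattice circuits]\label{cor:geometry}
	\mbox{}

	\noindent(a) If all gates are variable and each has a wire coming directly from the input, as in the circuits for matrix product states and tree tensor networks, then $\sum_iV_i\leq\Lambda\var E$.

	\noindent(b) For binary MERA, $\sum_iV_i\leq2\Lambda\var E$. If the input is $|0\dotsc0\rangle$ and $\hO$ is a sum of terms that each act on at most $k$ qudits, then, for all system sizes and bond dimensions,
	\begin{equation}\label{eq:MERA}
		\var E\leq\sum_iV_i\leq28\,k\var E .
	\end{equation}
	(c) Let the circuit be a block on the lattice $\{1,\dotsc,\ell\}^d$ that consists of $r\leq\ell$ successive rounds. Assume that, in each round, every nearest-neighbor pair shares a gate and every qudit takes part in at most $z$ gates. Then
	\begin{equation}\label{eq:lattice}
		\sum_iV_i\leq3z\,(\Lambda+1/\ln\lambda)^{1+1/d}\,\var E .
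	\end{equation}
\end{corollary}
Miao and Barthel compared $\var E$ with $\sum_iV_i$ numerically for binary MERA and a three-site Hamiltonian \cite{Miao2024}. Equation~\eqref{eq:MERA} proves that their upper bound is tight up to a constant for every such Hamiltonian.

\section{Verification of tightness}\label{sec:tight}
Consider $L$ complete layers of single-qubit gates and no fixed gates. For odd $k\leq n$, prepare $k$ qubits in the GHZ state $(|0\dotsc0\rangle+|1\dotsc1\rangle)/\sqrt2$ and measure $\hO=\hs^z_1\dotsm\hs^z_k$. The variance of $E$ is the mean squared GHZ expectation value of the $3^k$ Pauli strings of full weight. Exactly $2^{k-1}$ of them have expectation value $\pm1$, and the others have zero. Averaging over any one gate on these qubits makes $E$ vanish. So $\Delta^2=1$ and, for all $kL$ gates on the $k$ qubits,
\begin{equation}\label{eq:GHZ}
	V_i=\var E=\frac12\Big(\frac23\Big)^k,\qquad\Lambda=k+\log_{3/2}2<k+2 .
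\end{equation}
All three upper bounds in Theorem~\ref{thm:total} are attained up to a factor $1+2/k$. Hence, the base $3/2$ cannot be increased.

On the same circuit, take the input $|0\dotsc0\rangle$ and $\hO=(2/3)^{(k-1)/2}\sum_{x\leq k}\hs^z_x$, which has norm at most one for $k\geq15$. Every $V_i$ has the same value as before, but $\var E$ is $k$ times larger and attains the lower bounds in Eqs.~\eqref{eq:total-b} and \eqref{eq:total-c}. Thus, for observables of norm at most one, even the complete list of single-gate variances leaves $\var E$ undetermined by a factor that is asymptotically equal to $\Lambda$.

The exponent in Eq.~\eqref{eq:lattice} is also optimal. In a brickwork circuit, each round consists of $2d$ layers of disjoint variable two-qubit gates that together cover every lattice edge once. Appendix~\ref{appx:tight} shows the following.
\begin{proposition}[Tightness for lattice circuits]\label{prop:lattice}
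	For every brickwork circuit with $r$ rounds and $\ell\geq8dr$, there exist $\dm_0$ and $\hO$ such that $\sum_iV_i\geq\frac12r^{d+1}\var E$ and $\Lambda\leq C_d\,r^d$, where $C_d$ depends only on $d$.
\end{proposition}

Two further examples explain the assumptions. First, move a qubit in state $|0\rangle$ through all $n$ positions by fixed swap gates, with variable single-qubit gates on all wires, and measure its $\hs^z$. Then $\Delta^2=1$ and $\var E=1/3$, while the sum in Eq.~\eqref{eq:total-c} equals $n/3$. So fixed gates in a block must be entangling. Since a swap is a product of three CNOT gates, we also cannot allow arbitrary sequences of entangling gates without variable gates between them. Second, apply only $z$ rotations with uniform angles $\theta_x$ to the $n$-qubit GHZ state and measure $\hs^x_1\dotsm\hs^x_n$. Then $E=\cos(\theta_1+\dotsb+\theta_n)$ and $V_i=\var E=1/2$ for all $n$ gates. So Theorem~\ref{thm:total} does not extend to single-axis rotations, although Eq.~\eqref{eq:MB} does.

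\section{Discussion}
With $V_i$ given by the first expression in Eq.~\eqref{eq:Vi}, the bounds \eqref{eq:MB} hold for every square-integrable function of independent random variables. Using that $E$ is the expectation value of a quantum circuit improves them in three ways. (a)~For general circuits, the factor $K$ becomes $\min(K,L\Lambda)$, so the width of the circuit is replaced by a logarithm. (b)~For complete layers, and for blocks of any architecture, the depth disappears as well, and the remaining factor $\Lambda$ is unavoidable. (c)~For binary MERA with few-body Hamiltonians, the cost variance and the summed gradient variances agree up to a constant. The gain is largest for trainable circuits. On a barren plateau with $\Delta^2$ of order one, $\Lambda$ is itself at least of order $n$.

We do not know whether the bases \eqref{eq:lambda} are optimal for $q>2$ or for blocks with fixed gates. The proofs require independent gates and do not cover shared tensors, as in homogeneous MERA. Like Eq.~\eqref{eq:MB}, the results describe Haar-random points and make no statement about later stages of an optimization.

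\appendix

\section{A positive majorant for a single gate}\label{appx:gate}
For each qudit, choose a Hermitian operator basis $\hs_0=\id,\hs_1,\dotsc,\hs_{q_x^2-1}$ with $\Tr(\hs_\mu\hs_\nu)=q_x\delta_{\mu,\nu}$, using Pauli operators for qubits. A \emph{string} $P$ is a tensor product of basis operators. Its support is the set of qudits where it is not the identity. For a set $A$ of qudits, let
\begin{equation}
	D_A:=\prod_{x\in A}q_x,\qquad m_A:=\prod_{x\in A}(q_x^2-1),\qquad
	u_A(\xi):=\begin{cases}m_\xi/D_A^2&\text{if }\xi\subseteq A,\\0&\text{otherwise.}\end{cases}
\end{equation}
There are $m_\xi$ strings with support $\xi$. So $u_A$ is the distribution of the support of a uniformly random string on $A$.

For a gate $\hG$ on a set $I$ of qudits, put $N=D_I$ and $R(P,Q):=\Tr(\hG^\dag P\hG Q)/N$ for strings $P,Q$ on $I$. The matrix $R$ is real and orthogonal with $R(\id,\id)=1$. In particular, $R(P,Q)=0$ if exactly one of the two strings is the identity. For a variable gate and non-identity strings, Schur orthogonality for the adjoint representation gives
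\begin{equation}\label{eq:schur}
	\avg R(P,Q)=0\quad\text{and}\quad\avg\,[R(P,Q)R(P',Q')]=\frac{\delta_{P,P'}\delta_{Q,Q'}}{N^2-1}.
\end{equation}
For variable and fixed gates alike, $\avg R(P,Q)^2$ is a doubly stochastic matrix. It induces transition probabilities between supports,
\begin{equation}\label{eq:T}
	T(\xi,\xi'):=\frac{1}{m_{\xi\cap I}}\sum_{\supp P=\xi\cap I}\ \sum_{\supp Q=\xi'\cap I}\avg R(P,Q)^2
	\quad\text{if }\ \xi\setminus I=\xi'\setminus I,
\end{equation}
and $T(\xi,\xi'):=0$ otherwise. Finally, let $h(A,A'):=|I\setminus A|$ if $A'\cap I\neq\emptyset$, and $h(A,A'):=0$ otherwise.

\begin{lemma}\label{lem:gate}
	For every gate of a block, there is a nonnegative matrix $M(A,A')$ that vanishes unless $A\setminus I=A'\setminus I$ and satisfies, for all $A$ and $\xi'$,
	\begin{subequations}
	\begin{align}
		&\sum_\xi u_A(\xi)\,T(\xi,\xi')\leq\sum_{A'}M(A,A')\,u_{A'}(\xi'),\label{eq:major}\\
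		&\sum_{A'}M(A,A')\,\lambda^{h(A,A')}\,\frac{D_A}{D_{A'}}\leq1 .\label{eq:contract}
	\end{align}
	\end{subequations}
\end{lemma}
\begin{proof}
The $u_A$ are product measures and $T$ acts only on $I$, so it suffices to consider $A\subseteq I$. For $A=\emptyset$ or $A=I$, we have $u_AT=u_A$ and $h(A,A)=0$, and we take $M(A,A')=\delta_{A,A'}$. Now let $\emptyset\neq A\neq I$.

\textbf{(a)} For a variable gate, put $a=D_A$, $b=D_{I\setminus A}$, and $l=|I\setminus A|$, so that $N=ab$. A uniformly random string on $A$ differs from the identity with probability $1-a^{-2}$. By Eq.~\eqref{eq:schur}, it is then mapped to a uniformly random non-identity string on $I$. Hence,
\begin{equation}\label{eq:walk}
	u_AT=\kappa\,u_I+(1-\kappa)\,u_\emptyset\quad\text{with}\quad
	\kappa=\frac{1-a^{-2}}{1-N^{-2}}=\frac{b^2(a^2-1)}{N^2-1},\quad 1-\kappa=\frac{b^2-1}{N^2-1}.
\end{equation}
With the nonzero entries $M(A,I)=\kappa$ and $M(A,\emptyset)=1-\kappa$, Eq.~\eqref{eq:major} is an equality. Condition~\eqref{eq:contract} reads $\kappa\lambda^l/b+(1-\kappa)a\leq1$. As $N^2-1-a(b^2-1)=(a-1)(ab^2+1)$, it is equivalent to $\lambda^l\leq(ab+1/b)/(a+1)$. The right side increases with $a$ and with $b$, and we have $a\geq q$ and $b\geq q^l$. The convexity of the $l$th power thus gives
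\begin{equation}
	\frac{ab+1/b}{a+1}\geq\frac{q\cdot q^l+q^{-l}}{q+1}\geq\Big(\frac{q\cdot q+q^{-1}}{q+1}\Big)^l=\Big(q-1+\frac1q\Big)^l\geq\lambda^l .
\end{equation}

\textbf{(b)} For a fixed gate on the qubits $I=\{1,2\}$, let $A=\{1\}$, $p:=T(A,I)$, and $p_j:=T(A,\{j\})$. Then $p_1+p_2=1-p$. We first rederive two known facts about $p$; cf.\ Refs.~\cite{Zanardi2000,Suzuki2024}. Write $|Q|$ for the size of the support. For a Haar-random product state, the mean of $\langle Q\rangle\langle Q'\rangle$ is $3^{-|Q|}\delta_{Q,Q'}$. So the mean purity of qubit 1 after the gate is $\frac12[1+(1-p)+p/3]=1-p/3$. This shows that $p$ is three times the entangling power and takes the same value for both qubits. In particular, $p\geq3\veps$.

Next, $\hPi=\frac1{16}\sum_P(-1)^{|P|}P\otimes P$ is the product of the singlet projectors on two copies of each qubit. The entries of $R(P,Q)^2$ sum to 16. Those with $|P|$ odd and $|Q|$ even sum to $6p$, and by double stochasticity so do those with $|P|$ even and $|Q|$ odd. Therefore,
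\begin{equation}
	0\leq\Tr\big[\hPi\,(\hG\otimes\hG)^\dag\,\hPi\,(\hG\otimes\hG)\big]=\frac1{16}\sum_{P,Q}(-1)^{|P|+|Q|}R(P,Q)^2=1-\frac32p,
\end{equation}
which means $p\leq2/3$.

The exact expansion of $u_AT$ in the $u_{A'}$ has the coefficient $p_2-p/3$ for $A'=\{2\}$, which is $-2/9$ for CNOT. We use instead the nonnegative entries
\begin{equation}\label{eq:Mfixed}
	M(A,I)=\frac{4p}3,\qquad M(A,\{j\})=\frac{p_j}{1-p}\Big(1-\frac{4p}3\Big),\qquad M(A,\emptyset)=\frac p4 .
\end{equation}
For $\xi'=I$, $\{j\}$, and $\emptyset$, the left side of Eq.~\eqref{eq:major} equals $3p/4$, $3p_j/4$, and $1/4$, respectively. The right side equals
\begin{equation}
	\frac9{16}\cdot\frac{4p}3=\frac{3p}4,\qquad
	\frac p4+\frac{3p_j}4-\frac{p_j}{1-p}\cdot\frac p4\geq\frac{3p_j}4,\qquad
	\frac p{12}+\frac14\Big(1-\frac{4p}3\Big)+\frac p4=\frac14 .
\end{equation}
This proves Eq.~\eqref{eq:major}. The left side of Eq.~\eqref{eq:contract} is $p/2+\lambda(1-2p/3)$. It is at most one if $\lambda\leq(1-p/2)/(1-2p/3)$. This threshold increases with $p$ and equals $(2-3\veps)/(2-4\veps)$ at $p=3\veps$.
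\end{proof}

\section{Proof of Theorem~\ref{thm:area}}\label{appx:area}
\begin{proof}
Subtracting a constant from $\hO$ changes neither $w(S)$ nor $\Delta^2$, so we assume $\avg E=0$. We hold the gates outside $B$ fixed until the end of step (e) and write $\avg_B$ for the average over the variable gates in $B$.

\textbf{(a)} We first expand the cost function in paths. Number the gates of $B$ backward in time, so that their product is $\hUC_B=\hG_1\dotsm\hG_J$. Let $I_t$, $R_t$, $T_t$, $M_t$, and $h_t$ be the objects from Appx.~\ref{appx:gate} for gate $t$. There are a density operator $\hX$ and a unitary conjugate $\hY$ of $\hO$, both independent of the gates in $B$, with $E=\Tr(\hX\,\hUC_B^\dag\hY\hUC_B)$. Write $\hY=\sum_PP\otimes\hY_P$, where the strings $P$ act on $\bigcup_tI_t$ and the Hermitian operators $\hY_P$ act on everything else. Then
\begin{equation}\label{eq:paths}
	E=\sum_\pi E_\pi,\qquad E_\pi:=c(P_0,P_J)\prod_{t=1}^JR_t(P_{t-1},P_t),\qquad
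	c(P,Q):=\Tr\big[\hX(Q\otimes\hY_P)\big].
\end{equation}
The sum is over paths $\pi=(P_0,\dotsc,P_J)$ in which $P_{t-1}$ and $P_t$ agree outside $I_t$, and $R_t$ is evaluated on their restrictions to $I_t$. We omit paths for which, at some gate, exactly one of the two restrictions is the identity, since they contribute zero. Let $S(\pi)$ be the set of variable gates at which the restrictions are not the identity.

A path is an assignment of basis operators to the wires attached to gates of $B$. Each of these wires is attached to a variable gate of $B$. So two distinct paths differ at some variable gate, and Eq.~\eqref{eq:schur} implies $\avg_B(E_\pi E_{\pi'})=0$. Moreover, $\avg_iE_\pi$ is zero for $i\in S(\pi)$ and equals $E_\pi$ for the other variable gates of $B$. It follows that
\begin{equation}\label{eq:wPaths}
	E_S=\sum_{\pi:\,S(\pi)=S}E_\pi\quad\text{and}\quad\avg_BE_S^2=\sum_{\pi:\,S(\pi)=S}\avg_BE_\pi^2 .
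\end{equation}
Only the path with identities on all wires has $S(\pi)=\emptyset$.

\textbf{(b)} The set $S(\pi)$ depends only on the supports $\xi_t=\supp P_t$. We claim that the sum of $\avg_BE_\pi^2$ over all paths with given supports is
\begin{equation}\label{eq:chain}
	F(\xi_0,\xi_J)\prod_{t=1}^JT_t(\xi_{t-1},\xi_t),\quad\text{where}\quad
	F(\xi,\xi'):=\frac1{m_{\xi'}}\sum_{\supp P=\xi}\ \sum_{\supp Q=\xi'}c(P,Q)^2 .
\end{equation}
There are $m_{\xi_0}\prod_tm_{\xi_t\cap I_t}$ such paths. If one is picked uniformly, the operators on different wires are independent. The factors $\avg R_t^2$ of the variable gates are constant by Eq.~\eqref{eq:schur}. The factors $R_t^2$ of the fixed gates and the factor $c^2$ depend on pairwise disjoint sets of wires, by the second property of a block. So the mean of the product is the product of the means. These are $T_t(\xi_{t-1},\xi_t)/m_{\xi_t\cap I_t}$ and $F(\xi_0,\xi_J)/m_{\xi_0}$, which proves the claim. Denoting by $\EE_{\xi_0}$ the expectation for the Markov chain with transition matrices $T_t$ and initial value $\xi_0$, we obtain
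\begin{equation}\label{eq:markov}
	\sum_S\lambda^{\area(S)}\avg_BE_S^2=\sum_{\xi_0}\EE_{\xi_0}\big[\lambda^{\area(S)}F(\xi_0,\xi_J)\big].
\end{equation}
On the right, $S$ is the random set of variable gates $t$ with $\xi_t\cap I_t\neq\emptyset$.

\textbf{(c)} To bound $F$, fix a string $P$ and a set $A\subseteq\bigcup_tI_t$. Let $\hY_P=\sum_\mu\omega_\mu\hPi_\mu$ be the spectral decomposition. Let $\hZ_\mu\geq0$ be the partial trace of $\hX(\id\otimes\hPi_\mu)$ over everything except $A$, and put $\hZ=\sum_\mu\omega_\mu\hZ_\mu$. Then $\sum_\mu\Tr\hZ_\mu=1$, and $c(P,Q)=\Tr(Q\hZ)$ for $\supp Q\subseteq A$. The Hilbert-Schmidt norm is at most the trace norm, so
\begin{equation}
	\frac1{D_A}\sum_{\supp Q\subseteq A}c(P,Q)^2=\Tr\hZ^2\leq\Big(\sum_\mu|\omega_\mu|\Tr\hZ_\mu\Big)^2
	\leq\sum_\mu\omega_\mu^2\Tr\hZ_\mu=\Tr\big[\hX(\id\otimes\hY_P^2)\big].
\end{equation}
Summing over all $P$ with support $\xi$ gives
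\begin{equation}\label{eq:Fbound}
	\sum_{\xi'}u_A(\xi')F(\xi,\xi')\leq\frac{\nu(\xi)}{D_A}\quad\text{with}\quad
	\nu(\xi):=\sum_{\supp P=\xi}\Tr\big[\hX(\id\otimes\hY_P^2)\big].
\end{equation}
The coefficient of the identity string in $\hY^2$ is $\sum_P\hY_P^2$. When the expansion \eqref{eq:paths} is applied to $\hY^2$, only the identity path survives $\avg_B$. Hence,
\begin{equation}\label{eq:nuSum}
	\sum_\xi\nu(\xi)=\avg_B\Tr\big(\hX\,\hUC_B^\dag\hY^2\hUC_B\big)=\avg_B\Tr\big(\hUC\dm_0\,\hUC^\dag\hO^2\big).
\end{equation}

\textbf{(d)} Fix $\xi_0$. We now enclose the Markov chain in random sets $A_t\supseteq\xi_t$, adapting the construction of Ref.~\cite{Diaconis1990} to the inequality \eqref{eq:major}. Start with $A_0=\xi_0$. At step $t$, draw $\xi_t$ from $T_t(\xi_{t-1},\cdot)$, and then draw $A_t$ with probability
\begin{equation}\label{eq:coupling}
	\frac{M_t(A_{t-1},A_t)\,u_{A_t}(\xi_t)}{\sum_{A'}M_t(A_{t-1},A')\,u_{A'}(\xi_t)} .
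\end{equation}
If $\xi_{t-1}\subseteq A_{t-1}$, the denominator is at least $u_{A_{t-1}}(\xi_{t-1})T_t(\xi_{t-1},\xi_t)>0$ by Eq.~\eqref{eq:major}, and the numerator enforces $\xi_t\subseteq A_t$. So the process is well defined, and the distribution of $(\xi_1,\dotsc,\xi_J)$ is unchanged. It satisfies
\begin{equation}\label{eq:joint}
	\Pr(A_1,\dotsc,A_t,\xi_t)\leq\frac{D_{A_0}^2}{m_{A_0}}\,u_{A_t}(\xi_t)\prod_{s=1}^tM_s(A_{s-1},A_s).
\end{equation}
For $t=0$, this holds because $u_{A_0}(A_0)=m_{A_0}/D_{A_0}^2$. For the induction step, multiply the bound for $t-1$ by $T_t(\xi_{t-1},\xi_t)$ and by the probability \eqref{eq:coupling}, and sum over $\xi_{t-1}$. The resulting factor $\sum_{\xi}u_{A_{t-1}}(\xi)T_t(\xi,\xi_t)$ is at most the denominator in Eq.~\eqref{eq:coupling}.

The set $\Gamma:=\{t\,|\,A_t\cap I_t\neq\emptyset\}$ contains $S$. To bound its boundary, consider the wire that leaves a gate $t\in\Gamma$ on qudit $x\in I_t$. There are three cases.
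\begin{itemize}
	\item $x\notin A_{t-1}$. Gate $t$ has exactly $h_t(A_{t-1},A_t)$ wires of this kind.
	\item $x\in A_{t-1}$, and no gate $s<t$ acts on $x$. Then $x\in A_0$, so there are at most $|A_0|$ such wires in total.
	\item $x\in A_{t-1}$, and the wire enters a gate $s<t$. No gate between $s$ and $t$ acts on $x$, so $x\in A_s$ and $s\in\Gamma$. The wire is not in $\partial\Gamma$.
\end{itemize}
Therefore,
\begin{equation}\label{eq:areaBound}
	\area(S)\leq|\partial\Gamma|\leq|A_0|+\sum_{t=1}^Jh_t(A_{t-1},A_t).
\end{equation}

\textbf{(e)} Inserting Eqs.~\eqref{eq:areaBound}, \eqref{eq:joint}, and \eqref{eq:Fbound}, we find
\begin{align}\nonumber
	\EE_{\xi_0}\big[\lambda^{\area(S)}F(\xi_0,\xi_J)\big]
	&\leq\nu(\xi_0)\,\frac{\lambda^{|A_0|}D_{A_0}^2}{m_{A_0}}\sum_{A_1,\dotsc,A_J}\frac1{D_{A_J}}\prod_{t=1}^JM_t(A_{t-1},A_t)\,\lambda^{h_t(A_{t-1},A_t)}\\
	&\leq\nu(\xi_0)\,\frac{\lambda^{|A_0|}D_{A_0}}{m_{A_0}}
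	=\nu(\xi_0)\prod_{x\in A_0}\frac{\lambda}{q_x-1/q_x}\leq\nu(\xi_0).
\end{align}
The second line follows by summing over $A_J,\dotsc,A_1$ in this order, each time with Eq.~\eqref{eq:contract}. The last step uses $\lambda\leq q-1+1/q\leq q_x-1/q_x$. By Eqs.~\eqref{eq:markov} and \eqref{eq:nuSum},
\begin{equation}
	\sum_S\lambda^{\area(S)}\avg_BE_S^2\leq\avg_B\Tr\big(\hUC\dm_0\,\hUC^\dag\hO^2\big).
\end{equation}
Averaging over the gates outside $B$ yields the area law \eqref{eq:areaLaw}.

\textbf{(f)} According to Eq.~\eqref{eq:parseval}, $w(S)/\var E$ is a probability distribution, whose expectation we denote by $\EE_w$. The assumption on the $y_i$ implies $\sum_{i\in S}y_i\leq\area(S)$. With Jensen's inequality,
\begin{equation}
	\frac{\sum_iy_iV_i}{\var E}=\EE_w\sum_{i\in S}y_i\leq\EE_w\area(S)\leq\log_\lambda\EE_w\lambda^{\area(S)}\leq\Lambda,
\end{equation}
which is Eq.~\eqref{eq:weighted}.
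\end{proof}

\section{Proof of Theorem~\ref{thm:total}}\label{appx:total}
\begin{proof}
If $\Gamma$ acts on a qudit, the wire leaving the last gate of $\Gamma$ on that qudit belongs to $\partial\Gamma$. So
\begin{equation}\label{eq:qudits}
	|\partial\Gamma|\geq\text{number of qudits on which $\Gamma$ acts}.
\end{equation}
For a block $B$ that is a layer of variable gates on disjoint qudits, we may thus take $y_i=1$ in Theorem~\ref{thm:area} and get
\begin{equation}\label{eq:layer}
	\sum_{i\in B}V_i\leq\Lambda\var E\quad\text{with}\quad\lambda=q-1+1/q .
\end{equation}
If a block acts on all $n$ qudits, averaging over it puts them in the maximally mixed state, uncorrelated with the additional register. Then $\avg_BE$ does not depend on the other gates, so $w(\emptyset)=0$.

\textbf{(a)} The left inequality is contained in Eq.~\eqref{eq:MB}. Define the level of a gate as the largest number of variable gates on a directed path that ends with it. Along a wire, the level never decreases, and it increases strictly if the wire enters a variable gate. List the gates by level. Within each level, put the variable gates first and keep the fixed gates in their original order. This respects the order on every qudit. So the variable gates of each level $1,\dotsc,L$ form a block, and they act on disjoint qudits. Summing Eq.~\eqref{eq:layer} over the levels gives the right inequality.

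\textbf{(b)} For each complete layer $B$, we have $w(\emptyset)=0$ and hence $\var E\leq\sum_S|S|\,w(S)=\sum_{i\in B}V_i$. Combine this with Eq.~\eqref{eq:layer} and average over the $L$ layers.

\textbf{(c)} Let $B$ be the entire circuit, so that $w(\emptyset)=0$. For any path other than the identity path, $P_0$ differs from the identity on some qudit $x$. The last gate $j(x)$ on that qudit is variable and belongs to $S(\pi)$. Equations~\eqref{eq:parseval} and \eqref{eq:wPaths} then give $\var E\leq\sum_xV_{j(x)}$, which implies the left inequality. For the right one, choose for each qudit $x$ a variable gate $i(x)$ that attains the maximum, and let $y_i$ be the number of qudits with $i(x)=i$. By Eq.~\eqref{eq:qudits}, $\sum_{i\in\Gamma}y_i\leq|\partial\Gamma|$ for all $\Gamma$, and Eq.~\eqref{eq:weighted} applies.
\end{proof}

\section{Proof of Corollary~\ref{cor:geometry}}\label{appx:geometry}
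\begin{proof}
The block $B$ is now the entire circuit. Suppose that the gates in a set $H$ can be reached from the input by directed paths, one per gate, no two of which share a wire. Each path to a gate in $H\cap\Gamma$ enters $\Gamma$ through a wire of its own, so $|H\cap\Gamma|\leq|\partial\Gamma|$. Theorem~\ref{thm:area} then gives $\sum_{i\in H}V_i\leq\Lambda\var E$.

\textbf{(a)} The set of all gates is such a set $H$.

\textbf{(b)} The isometries, together with a possible top gate, form one such set. The disentanglers form a second one, as each is reached from the new input of the isometry on its left. Hence, $\sum_iV_i\leq2\Lambda\var E$.

For Eq.~\eqref{eq:MERA}, we need a lower bound on $\var E$, which we obtain by keeping only short paths, similar to Ref.~\cite{Zhang2024}. Up to a constant, $\hO=\sum_{P\neq\id}o_PP$ with supports of size at most $k$, and $\Delta^2=\sum_Po_P^2$. The last layer of disentanglers maps each $P$, with total probability one, to strings that meet at most $2k$ isometries. Keep the paths in which each of these isometries has the identity on the wire from the layer above and some $\hs_\mu\neq\id$ on its new input. Since $\sum_{\mu\neq0}\langle0|\hs_\mu|0\rangle^2=\chi-1$, each such isometry contributes a factor $(\chi-1)/(\chi^4-1)$ to the sum of the $\avg E_\pi^2$. Thus,
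\begin{equation}
	\var E\geq\Delta^2\,(1+\chi+\chi^2+\chi^3)^{-2k}.
\end{equation}
For $\chi\geq2$, we have $\lambda=\chi-1+1/\chi\geq3\chi/4$ and hence $\lambda^7\geq2\chi^3\geq1+\chi+\chi^2+\chi^3$. So $\Lambda\leq14k$.

\textbf{(c)} Fix $\Gamma$ and let $b=|\partial\Gamma|$. The \emph{cell} $(x,\tau)$ consists of the gates that act on qudit $x$ in round $\tau$. Let $\Omega\subset\mathbb{Z}^{d+1}$ be the set of cells that contain a gate of $\Gamma$, so that $|\Gamma|\leq z|\Omega|$. We bound the sizes of the $d+1$ coordinate projections of $\Omega$. By Eq.~\eqref{eq:qudits}, the projection along the time axis has at most $b$ points. In particular, $|\Omega|\leq rb\leq\ell b$.

Now consider lattice lines parallel to one spatial axis. At most $|\Omega|/\ell\leq b$ of them lie entirely in $\Omega$. Every other line that meets $\Omega$ contains neighbors $(x,\tau)\in\Omega$ and $(x',\tau)\notin\Omega$. Their common gate is not in $\Gamma$, so the cell $(x,\tau)$ contains gates both inside and outside $\Gamma$. Some wire on qudit $x$ between two gates of this cell therefore enters or leaves $\Gamma$. Different cells give different wires, and only $2b$ wires enter or leave $\Gamma$. So the projection along each spatial axis has at most $3b$ points.

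The Loomis-Whitney inequality \cite{Loomis1949} states that, for finite $\Omega\subset\mathbb{Z}^{d+1}$, the product of the sizes of these projections is at least $|\Omega|^d$. This yields $|\Gamma|\leq3z\,b^s$ with $s=1+1/d$, and hence $|S|\leq3z\area(S)^s$ for all $S$. As $1<s\leq2$, the function $f(v)=[(1+\ln v)/\ln\lambda]^s$ is increasing and concave for $v\geq1$. With Eq.~\eqref{eq:areaLaw} and Jensen's inequality,
\begin{equation}
	\frac{\sum_iV_i}{\var E}=\EE_w|S|\leq3z\,\EE_wf\big(\lambda^{\area(S)}\big)\leq3z\,f\Big(\frac{\Delta^2}{\var E}\Big),
\end{equation}
which is Eq.~\eqref{eq:lattice}.
\end{proof}

\section{Proof of Proposition~\ref{prop:lattice}}\label{appx:tight}
\begin{proof}
For Pauli strings $P,Q\neq\id$, take $\hO=P$ and $\dm_0=(\id+Q)/2^n$, so that $\Delta^2=1$. Write $v(P,Q)$ for $\var E$ and $s(P,Q)$ for $\sum_iV_i$, and set both to zero for $P=\id$. By Eqs.~\eqref{eq:paths} and \eqref{eq:wPaths}, $v(P,Q)$ is the probability that the Markov chain on strings with transition probabilities $\avg R_t^2$ leads from $P$ to $Q$. Likewise, $\sum_Qs(P,Q)$ is the expected size of $S(\pi)$ for the chain started at $P$.

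The circuit has $j=2dr$ layers. Draw $P$ uniformly from the strings on a cube $C$ of side $4j\leq\ell$. By Eq.~\eqref{eq:walk}, the support is at all times distributed as a mixture of measures $u_A$, starting from $A=C$. Each layer can remove from $A$ only sites with a neighbor outside $A$. So all these sets contain the concentric cube of side $2j$, and every gate inside that cube belongs to $S(\pi)$ with probability $15/16$. There are $rd(2j-1)(2j)^{d-1}\geq3r^{d+1}$ such gates. Averaging over $P$, we get
\begin{equation}
	\EE_P\sum_Qs(P,Q)\geq r^{d+1}\quad\text{and}\quad\EE_P\sum_Qv(P,Q)\leq1 .
\end{equation}
All supports stay within distance $j$ of $C$, a region of at most $n'=(6j)^d$ qubits. Hence, at most $4^{n'}$ strings $Q$ occur, and $s(P,Q)\leq jn'\,v(P,Q)$. Discarding the pairs with $v(P,Q)<v_0:=r^{d+1}/(2jn'4^{n'})$ lowers the first average by at most $r^{d+1}/2$. Some remaining pair must therefore have $s(P,Q)\geq\frac12r^{d+1}v(P,Q)$. For this pair, $\Lambda\leq\log_{3/2}(1/v_0)\leq C_d\,r^d$, because $n'=(12d)^dr^d$ and $jn'/r^{d+1}$ depends only on $d$.
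\end{proof}

\begin{thebibliography}{99}

\bibitem{Cerezo2021}
M. Cerezo \emph{et al.}, {\em Variational quantum algorithms}, Nat. Rev. Phys. {\bf 3}, 625 (2021).

\bibitem{McClean2018}
J.~R. McClean, S. Boixo, V.~N. Smelyanskiy, R. Babbush, and H. Neven, {\em Barren plateaus in quantum neural network training landscapes}, Nat. Commun. {\bf 9}, 4812 (2018).

\bibitem{Arrasmith2022}
A. Arrasmith, Z. Holmes, M. Cerezo, and P.~J. Coles, {\em Equivalence of quantum barren plateaus to cost concentration and narrow gorges}, Quantum Sci. Technol. {\bf 7}, 045015 (2022).

\bibitem{Miao2024}
Q. Miao and T. Barthel, {\em Equivalence of cost concentration and gradient vanishing for quantum circuits: An elementary proof in the Riemannian formulation}, arXiv:2402.07883 (2024).

\bibitem{Napp2022}
J.~C. Napp, {\em Quantifying the barren plateau phenomenon for a model of unstructured variational ans\"atze}, arXiv:2203.06174 (2022).

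\bibitem{Letcher2024}
A. Letcher, S. Woerner, and C. Zoufal, {\em Tight and efficient gradient bounds for parameterized quantum circuits}, arXiv:2309.12681 (2023).

\bibitem{Barthel2023}
T. Barthel and Q. Miao, {\em Absence of barren plateaus and scaling of gradients in the energy optimization of isometric tensor network states}, arXiv:2304.00161 (2023).

\bibitem{Zhang2024}
H.-K. Zhang, S. Liu, and S.-X. Zhang, {\em Absence of barren plateaus in finite local-depth circuits with long-range entanglement}, Phys. Rev. Lett. {\bf 132}, 150603 (2024).

\bibitem{Angrisani2024}
A. Angrisani, A. Schmidhuber, M.~S. Rudolph, M. Cerezo, Z. Holmes, and H.-Y. Huang, {\em Classically estimating observables of noiseless quantum circuits}, arXiv:2409.01706 (2024).

\bibitem{Huang2023}
H.-Y. Huang, S. Chen, and J. Preskill, {\em Learning to predict arbitrary quantum processes}, PRX Quantum {\bf 4}, 040337 (2023).

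\bibitem{Aharonov2023}
D. Aharonov, X. Gao, Z. Landau, Y. Liu, and U. Vazirani, {\em A polynomial-time classical algorithm for noisy random circuit sampling}, arXiv:2211.03999 (2022).

\bibitem{Dalzell2022}
A.~M. Dalzell, N. Hunter-Jones, and F.~G.~S.~L. Brand\~ao, {\em Random quantum circuits anticoncentrate in log depth}, PRX Quantum {\bf 3}, 010333 (2022).

\bibitem{Diaconis1990}
P. Diaconis and J.~A. Fill, {\em Strong stationary times via a new form of duality}, Ann. Probab. {\bf 18}, 1483 (1990).

\bibitem{Zanardi2000}
P. Zanardi, C. Zalka, and L. Faoro, {\em Entangling power of quantum evolutions}, Phys. Rev. A {\bf 62}, 030301(R) (2000).

\bibitem{Efron1981}
B. Efron and C. Stein, {\em The jackknife estimate of variance}, Ann. Stat. {\bf 9}, 586 (1981).

\bibitem{Vidal2008}
G. Vidal, {\em Class of quantum many-body states that can be efficiently simulated}, Phys. Rev. Lett. {\bf 101}, 110501 (2008).

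\bibitem{Suzuki2024}
R. Suzuki, H. Katsura, Y. Mitsuhashi, T. Soejima, J. Eisert, and N. Yoshioka, {\em More global randomness from less-random local gates}, arXiv:2410.24127 (2024).

\bibitem{Loomis1949}
L.~H. Loomis and H. Whitney, {\em An inequality related to the isoperimetric inequality}, Bull. Am. Math. Soc. {\bf 55}, 961 (1949).

\end{thebibliography}
\end{document}
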